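\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dive}{div}

\title[Limits of TV-Based Tomographic Reconstruction]{Anisotropic TV-Minimization Misses Generic Smooth Convex Bodies from Any Finite Number of Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

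\begin{abstract}
Cosparsity estimates suggest that total variation (TV) minimization recovers a solid body once the number of tomographic rays exceeds a constant multiple of the gradient sparsity. We show that no such law holds for the anisotropic TV. In the continuous model in two and three dimensions, and for any finite set of directions, almost every affine image of a smooth, positively curved convex body has a nonnegative competitor with the same projections and smaller TV. For lattice directions and partial-volume digitizations, the corresponding linear program therefore keeps an error that does not vanish under grid refinement, even if the gradient sparsity is an arbitrarily small fraction of the number of rays. We also determine the best possible phase transition, in the continuous model, for $N$ random axis-parallel ellipses with semi-axes uniform in $[r,2r]$ on a zero background. If $r\to0$ and $N^2r\to\beta$, the recovery probability is at most $e^{-10\beta/3}+o(1)$ for every finite set of directions, and dense sets approach this curve. Cosparsity would place the transition at $N\asymp 1/r$.
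\end{abstract}

\maketitle

\section{Introduction}
\subsection{Overview, Motivation}
Deni\c{t}iu, Petra, Schn\"orr and Schn\"orr \cite{DPSS} reconstruct compound solid bodies on a grid of $d^D$ cells, $D\in\{2,3\}$, by the linear program
\begin{equation}\label{eq:LP}
\min_U\|\nabla U\|_1\qquad\text{s.t.}\quad AU=b,\quad U\ge0 .
\end{equation}
Here $A$ records $m$ ray sums in a few directions, and $\nabla$ collects the differences along the coordinate axes. Under an independence hypothesis, they show that an image with $k$ nonzero differences is the only solution this sparse if $m$ exceeds an explicit bound \cite[Cor.~4.6]{DPSS}. For $k=O(d^{D-1})$ that bound reads
\begin{equation}\label{eq:cosparse}
m\ \ge\ \tfrac2D\,k+O(1+k/d).
\end{equation}
Their experiments with random axis-parallel ellipses and ellipsoids indicate that \eqref{eq:LP} obeys the same law up to a scale factor. They leave open the size and origin of this factor, as well as a probabilistic analysis.

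For a fixed body, both $k$ and $m$ grow like $d^{D-1}$. A law of the form \eqref{eq:cosparse} would thus mean that finitely many projections suffice at all resolutions. We show that this fails already for one ellipse.

The reason is geometric. Consider the top point of a smooth planar body. Smearing the body horizontally near this point lowers its anisotropic TV, but it also changes the projections, each near the ray through the top point. Follow such a ray until it crosses an oblique part of the boundary. There the anisotropic TV does not distinguish a sharp edge from a monotone ramp, and the missing ray sums can be hidden in a ramp at negligible cost. If every ray offers such a hiding place, the body is not a minimizer, however many rays there are.

\subsection{Related Work and Contribution}
Phase transitions of TV-based tomography have been charted numerically in \cite{DPSS,JKL,JS}. Kuske and Petra \cite{KP} add box constraints and approximate the undersampling rates by statistical dimensions. Recovery guarantees for the anisotropic TV are known for Fourier data on Cartesian lines \cite{Poon}, and for low-pass Fourier data of images with separated horizontal and vertical edges \cite{HW}. These two papers are closest to the positive part of our work. Support recovery with the isotropic TV is studied in \cite{DDP}, and wavelet-sparse recovery from finitely many angles in \cite{AFST}.

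On the negative side, products of difference operators give functions with vanishing projections, called \emph{ghosts} \cite{SSW,HT}. They yield unrecoverable images tailored to the directions, but do not decide whether a given smooth body minimizes TV. In fact, any seven lattice directions determine a planar convex body among all convex bodies \cite{GG}. It is also known that anisotropic TV denoising favours axis-parallel facets \cite{EO}. Exact line integrals can, however, suppress this bias completely, as Section~\ref{sec:positive} shows. We know of no earlier result that excludes recovery of a smooth body for every finite set of directions.

Our main result, Theorem~\ref{thm:main}, is a geometric criterion for failure in the continuous model. It has the following consequences.
\begin{itemize}
\item For any finite set of directions, almost every affine image of a smooth, positively curved convex body is not a minimizer. One explicit ellipse defeats all finite sets of lattice directions (Corollary~\ref{cor:convex}). In contrast, every ellipse on a zero background is recovered from five directions adapted to it (Proposition~\ref{prop:positive}).
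\item For partial-volume digitizations, no constant factor turns \eqref{eq:cosparse} into a guarantee for \eqref{eq:LP}, even for approximate recovery of one convex body (Corollary~\ref{cor:grid}).
\item For random axis-parallel ellipses of size $r$, the transition is a birthday problem at $N\asymp r^{-1/2}$, and we determine its optimal curve (Theorem~\ref{thm:phase}). Additional projections cannot move this curve.
\end{itemize}
Our grid results concern fine grids and a specified digitization. Two-valued staircase images are covered only if the data constraint has a tolerance, see Remark~\ref{rem:binary}.

\subsection{Organization}
Section~\ref{sec:setup} describes the continuous model and relates it to \eqref{eq:LP}. The obstruction is proved in Section~\ref{sec:obstruction}. Section~\ref{sec:positive} gives complementary recovery results, and Section~\ref{sec:phase} combines both to locate the phase transition. Section~\ref{sec:conclusion} concludes.

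\subsection{Basic Notation}
Let $\Omega=(0,1)^D$. The symbol $\|\cdot\|$ denotes the $L^1$-norm of a function or the total mass of a measure, and
\[
\TV(u):=\sum_{i=1}^D\|\partial_iu\|,\qquad u\in BV(\Omega).
\]
For compactness, lower semicontinuity and slicing in $BV$ we refer to \cite{AFP}. Throughout, $\Theta$ is a finite, nonempty set of pairwise nonparallel vectors, and a vector parallel to the $i$-th axis is normalized to $e_i$. We put
\[
\widehat\Theta:=\Theta\cup\{e_1,\dots,e_D\},\qquad \Theta':=\Theta\setminus\{e_1\}.
\]
\emph{Smooth} means $C^\infty$, convex bodies are compact, and $c,C$ denote positive constants that may change from line to line.

\section{Properties of Tomographic Projections}\label{sec:setup}
\subsection{Imaging Set-Up}
An \emph{object} is a bounded nonnegative function $u\in BV(\Omega)$ that is constant near $\partial\Omega$. Its projections are $P_\theta u(x)=\int u(x+s\theta)\,ds$, where the integral extends over the part of the line in $\Omega$. The continuous counterpart of \eqref{eq:LP} is
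\begin{equation}\label{eq:P}
\min_{u'\in BV(\Omega)}\TV(u')\qquad\text{s.t.}\quad P_\theta u'=P_\theta u\ \ (\theta\in\Theta),\quad u'\ge0 .
\end{equation}

\begin{definition}
An object $u$ is \emph{recovered} if it is the unique solution of \eqref{eq:P}. A \emph{descent ghost} of $u$ is a bounded function $g\in BV(\Omega)$ with compact support such that
\[
P_\theta g=0\ \ (\theta\in\Theta),\qquad u+g\ge0,\qquad \TV(u+g)<\TV(u).
\]
\end{definition}

The anisotropy enters through the following identity. Let $g\in BV$ have compact support in an open set on which $\partial_iu$ and $\partial_i(u+g)$ are both nonnegative, or both nonpositive. Since $\int\partial_ig=0$,
\begin{equation}\label{eq:sign}
\|\partial_i(u+g)\|=\|\partial_iu\| .
\end{equation}

\subsection{Averages along Rays}
An \emph{average along $\theta$} is an operator
\[
Mg(x)=\int\psi(s)\,g(x-s\theta)\,ds
\]
on compactly supported functions on $\R^D$, where the kernel $\psi\in C_c^\infty(\R)$ is a probability density. Averages commute with each other, with derivatives and with projections. They increase neither $\|\cdot\|$ nor $\TV$. Moreover,
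\begin{equation}\label{eq:avg}
P_\theta(1-M)=0,\qquad \|M\partial_\theta g\|\le\|\psi'\|\,\|g\| .
\end{equation}

\begin{lemma}\label{lem:avg}
Let $M$ be a product of averages along $\theta_1,\dots,\theta_J$. Suppose that these vectors and some smooth vector fields $Y_l$, finite in number, span $\R^D$ at each point near a compact set. Then all $g\in BV$ supported in this set satisfy
\[
\TV(Mg)\le C\Big(\|g\|+\sum_l\|Y_lg\|\Big).
\]
\end{lemma}
\begin{proof}
Write $\partial_i=\sum_j\mu_j\partial_{\theta_j}+\sum_l\lambda_lY_l$ with smooth coefficients. Insert $\mu_j\partial_{\theta_j}g=\partial_{\theta_j}(\mu_jg)-(\partial_{\theta_j}\mu_j)g$ and apply \eqref{eq:avg}.
\end{proof}

\subsection{Passage to the Grid}
In this subsection, $\Theta$ consists of primitive vectors of $\Z^D$. Divide $\Omega$ into $d^D$ cells and identify grid images $U$ with cellwise constant functions, so that $\TV(U)=d^{1-D}\|\nabla U\|_1$. Let $A_d$ be the matrix of sums along the lattice lines with directions in $\Theta$. It has $m\ge d^{D-1}$ rows.

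Extend an object $u$ to $\R^D$ by its boundary value. Its \emph{partial-volume digitization} is defined at the cell centers $x$ by
\begin{equation}\label{eq:digit}
I_du(x):=\E\,u(x+W/d),\qquad W=\sum_{\omega\in\widehat\Theta}s_\omega\,\omega,
\end{equation}
where the $s_\omega$ are independent and uniform in $[-\frac12,\frac12]$. This is a local mean over a bounded number of cells. If $\Theta$ consists of the axes, it is the plain cell average. The density of $W$ is a box spline, cf.~\cite{ENU} for their use in tomography.

\begin{proposition}\label{prop:grid}
Let $\mathcal C_d$ be any set containing $A_dI_du$, and let $U_d$ minimize $\|\nabla U\|_1$ subject to $U\ge0$ and $A_dU\in\mathcal C_d$.
\begin{enumerate}[(i)]
\item If $u$ has a descent ghost, then $\liminf_{d\to\infty}\|U_d-u\|>0$.
\item If $u$ is recovered and $\mathcal C_d=\{A_dI_du\}$, then $\|U_d-u\|\to0$.
\end{enumerate}
\end{proposition}
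\begin{proof}
Since $W$ contains the summands $s_{e_i}e_i$, the image $I_du$ is a mixture of cell averages of translates of $u$. From $\|u(\cdot+e_i/d)-u\|\le\|\partial_iu\|/d$ we obtain $\TV(I_du)\le\TV(u)$ for every object. Also $I_du\to u$ in $L^1$.

(i) Let $g$ be a descent ghost and $\theta\in\Theta$, and write $W=s_\theta\theta+W'$. For large $d$, the function $I_dg$ vanishes at all cell centers outside $\Omega$, and
\[
\sum_{j\in\Z}I_dg(x+j\theta/d)=d\,\E\,P_\theta g(x+W'/d)=0 .
\]
Thus $I_d(u+g)$ is feasible, and $\TV(U_d)\le\TV(u+g)<\TV(u)$. By lower semicontinuity, no subsequence of $U_d$ converges to $u$.

(ii) We have $\TV(U_d)\le\TV(u)$ and $\|U_d\|=\|I_du\|$, so the sequence is precompact in $L^1$. If $\varphi$ is continuous and constant along some $\theta\in\Theta$, equality of the line sums gives $\int\varphi\,(U_d-I_du)\to0$. Every limit point is therefore feasible for \eqref{eq:P} and has TV at most $\TV(u)$. It must equal $u$.
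\end{proof}

\begin{remark}\label{rem:binary}
The freedom in $\mathcal C_d$ covers matrices that merge adjacent lattice lines, as well as noise-aware constraints. For instance, let $u$ be piecewise constant with smooth interfaces, and let $\bar u_d$ be its point samples. Then $\bar u_d$ and $I_du$ differ in $O(d^{D-1})$ cells. Hence (i) applies to the constraint $\|A_d(U-\bar u_d)\|_1\le Cm$ for a suitable $C=C(u,\Theta)$. This tolerance is bounded per ray on average, whereas the ray sums are of order $d$. We make no claim about the exact constraint $A_dU=A_d\bar u_d$.
\end{remark}

\section{An Obstruction to TV-Based Reconstruction}\label{sec:obstruction}
We state the criterion in Section~\ref{sec:def}. Two local modifications of an object are constructed in Section~\ref{sec:local} and combined into a ghost in Section~\ref{sec:ghost}. Section~\ref{sec:convex} checks the criterion for convex bodies.

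\subsection{Definitions and Basic Result}\label{sec:def}
\begin{definition}[oblique point, fold point]
A point $x\in\Omega$ is an \emph{interface point} of $u$ if $u=u_0+b\,\one_{\{f>0\}}$ near $x$, with constants $u_0$ and $b\ne0$ and a smooth function $f$ satisfying $f(x)=0\ne\nabla f(x)$. A vector $\omega$ is \emph{tangent} there if $\partial_\omega f(x)=0$. The interface point is
\begin{enumerate}[(i)]
\item \emph{oblique} if no vector of $\widehat\Theta$ is tangent;
\item a \emph{fold point} if $e_1$ is the only tangent vector in $\widehat\Theta$ and $\partial_1^2f(x)\neq0$. For $D=3$ we require in addition that the tangent of the curve $\{f=\partial_1f=0\}$ at $x$ does not lie in the span of two vectors of $\Theta'$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $p$ be a fold point of an object $u$. If for every $\theta\in\Theta'$ the line $p+\R\theta$ contains an oblique point $q_\theta$, then $u$ has a descent ghost.
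\end{theorem}

The axes may of course be relabelled. The points $q_\theta$ need not belong to the same component of the interface as $p$.

We first fix coordinates. Write $x=(x_1,x')$. By the Malgrange preparation theorem \cite[Thm.~7.5.5]{Hor}, near $p$ the function $f$ is a nonvanishing factor times a monic quadratic polynomial in $x_1$ with smooth coefficients. After exchanging the two sides of the interface if necessary, we may therefore take
\[
f=h-y^2,\qquad h=h(x'),\quad y=x_1-\gamma(x'),
\]
where $h=y=0$ and $\partial_ih\ne0$ at $p$ for $i\ge2$. Put $\zeta=x_3-p_3$. Then $(y,h,\zeta)$ is a chart at $p$ with $\partial_y=\partial_1$, and $Z:=\partial_\zeta$ is tangent to the curve $\{f=\partial_1f=0\}=\{y=h=0\}$. \emph{For $D=2$, omit $\zeta$ and $Z$ everywhere.} We have
\begin{equation}\label{eq:basis}
\theta,\ \omega,\ Z(p)\ \text{ form a basis of }\R^D\qquad(\theta\in\Theta',\ \omega\in\Theta\setminus\{\theta\}).
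\end{equation}
For $\omega\in\Theta'$ this is part of the definition. For $\omega=e_1$ it holds because $e_1$ and $Z(p)$ span the tangent space of the interface, which does not contain $\theta$.

Let $\theta\in\Theta'$. Since $\partial_\theta h(p)\ne0$, every line close to $p+\R\theta$ and parallel to it meets $\{h=0\}$ in one point near $p$. Denote the $y$- and $\zeta$-coordinates of that point by $y_\theta$ and $\zeta_\theta$. These are smooth functions in a tube around $p+\R\theta$, constant along $\theta$. The gradient of $y_\theta$ on $p+\R\theta$ is a constant nonzero vector orthogonal to $\theta$ and $Z(p)$. So \eqref{eq:basis} gives
\begin{equation}\label{eq:transversal}
\partial_\omega y_\theta\ne0\quad\text{on }p+\R\theta\qquad(\omega\in\Theta\setminus\{\theta\}).
\end{equation}

\subsection{Local Modifications}\label{sec:local}
Below, $w>0$ is a small parameter. Constants may depend on the neighbourhoods and kernels chosen, but not on $w$. The first modification saves variation at $p$.

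\begin{lemma}[Shearing a fold]\label{lem:shear}
Let $V$ be a sufficiently small ball around $p$. For small $w$ there is a bounded $v\in BV$ with compact support in $V$ such that:
\begin{enumerate}[(i)]
\item $u+v\ge0$, $P_{e_1}v=0$ and $\TV(u+v)\le\TV(u)-cw^2$.
\item $\TV(MM'v)\le Cw^3$ for averages $M,M'$ along two different vectors of $\Theta$.
\item For $\theta\in\Theta'$ we have $P_\theta v=w^2B_\theta(y_\theta/w,\zeta_\theta,w)$. Here $B_\theta$ is smooth up to $w=0$, and vanishes when its first argument is outside $[-2,2]$ or $\zeta_\theta$ is outside a small fixed interval.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a smooth function $\phi(\eta,\zeta)\ge0$, supported in $|\eta|<1$ and in a small interval of $\zeta$, with $\phi(0,0)>0$ and $|\partial_\eta\phi|\le\frac14$. In the variables $\xi=y/w$ and $\eta=h/w^2$, define
\[
E_\tau=\big\{\eta>(\xi-\tau\phi(\eta,\zeta))^2\big\},\qquad
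v=\frac b2\int_{-1}^1(\one_{E_\tau}-\one_{E_0})\,d\tau .
\]
Thus $E_0=\{f>0\}$, and $E_\tau$ arises by shifting each chord of $E_0$ parallel to $e_1$ along itself. Clearly $u+v\ge0$ and $P_{e_1}v=0$.

At a zero of $\eta-(\xi-\tau\phi)^2$, the $\eta$-derivative of this function is at least $1-2\sqrt\eta\,|\partial_\eta\phi|\ge\frac12$. Hence there is exactly one zero for each $(\xi,\zeta)$, and
\[
E_\tau=\{\eta>H_\tau(\xi,\zeta)\}
\]
with $H$ smooth in $(\tau,\xi,\zeta)$. We have $H_\tau=\xi^2$ for $|\xi|\ge1$ and $0\le H_\tau\le1$ for $|\xi|\le1$. In particular, $v$ is supported where $|y|\le w$ and $0\le h\le w^2$.

(i) The defining function $h-w^2H_\tau(y/w,\zeta)$ of $E_\tau$ has gradient $\nabla f+O(w)$. For $i\ge2$, the measures $\partial_i\one_{E_\tau}$ therefore have one common sign in $V$, and \eqref{eq:sign} shows that $\|\partial_iu\|$ is unchanged.

On a line parallel to $e_1$ with $\eta>0$, the mean of the functions $\one_{E_\tau}$ is the indicator of $|\xi|<\sqrt\eta$ convolved with the uniform distribution on $[-\phi,\phi]$. It is unimodal with maximum $\min\{1,\sqrt\eta/\phi\}$. So the variation of $u$ does not increase on any such line, and it drops by at least $|b|$ when $0<\eta<\phi^2/4$. These lines have measure at least $cw^2$.

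(ii) As a function of $(\xi,\eta,\zeta)$, $v$ is a fixed $BV$ function with compact support. Thus $\|v\|+\|Zv\|\le Cw^3$. Apply Lemma~\ref{lem:avg} and \eqref{eq:basis}.

(iii) In the chart $(y_\theta,\zeta_\theta,h)$ we have $y=y_\theta+hG_1$ and $\zeta=\zeta_\theta+hG_2$ with smooth $G_1,G_2$. In particular, $|y_\theta|\le 2w$ on the support of $v$. Consider a line with $\xi_\theta:=y_\theta/w\in[-3,3]$. Its point at height $h=w^2\eta$, $|\eta|\le10$, lies in $E_\tau$ if and only if
\[
\eta>H_\tau(\xi_\theta+w\eta G_1,\ \zeta_\theta+w^2\eta G_2),
\]
where the $G_j$ are evaluated at $(w\xi_\theta,\zeta_\theta,w^2\eta)$. The right side is smooth in all variables including $w$, takes values in $[0,10)$, and has $\eta$-derivative $O(w)$. By the implicit function theorem, the condition is equivalent to $\eta>\eta_\tau(\xi_\theta,\zeta_\theta,w)$ with a function that is smooth up to $w=0$. Consequently,
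\[
P_\theta v=w^2\,\frac b2\int_{-1}^1\int_{\eta_\tau}^{\eta_0}\frac{d\eta}{|\partial_\theta h|}\,d\tau
\]
has the stated form.
\end{proof}

The second modification hides a copy $z$ of one projection of $v$ inside a ramp $\varrho$.

\begin{lemma}[Absorption at an oblique point]\label{lem:absorb}
Let $\theta\in\Theta'$, and let $V_\theta$ be a sufficiently small ball around $q_\theta$. If $V$ is small enough, then for small $w$ there are bounded $z,\varrho\in BV$ with compact support in $V_\theta$ such that:
\begin{enumerate}[(i)]
\item $P_\theta z=P_\theta v$, $u+\varrho-z\ge0$ and $\TV(u+\varrho-z)\le\TV(u)$.
\item $\TV(Mz)\le Cw^{7/3}$ for averages $M$ along $\omega\in\Theta\setminus\{\theta\}$.
\item $\TV(M\varrho)\le Cw^{7/3}$ for averages $M$ along $\omega\in\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof $u=u_0+b\,\one_{\{f>0\}}$ is the representation near $q_\theta$, with sides chosen so that $b>0$. On $\overline{V_\theta}$ we may assume that $\partial_\omega f\ne0$ for $\omega\in\widehat\Theta$ and that the derivatives in \eqref{eq:transversal} do not vanish. Choose $\chi\in C_c^\infty(V_\theta)$ equal to $1$ near $q_\theta$. Take $V$ so small that the lines through $\overline V$ parallel to $\theta$ cross $\{f=0\}$ in the interior of $\{\chi=1\}$. Let $\psi$ be a smooth probability density supported in $(-\frac12,\frac12)$. With $t=w^{2/3}$, define on $V_\theta$
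\[
z=(P_\theta v)\,\frac1t\,\psi\Big(\frac ft\Big)\,|\partial_\theta f|,\qquad
\varrho_0=\frac b2\int_{-1}^1\big(\one_{\{f+\tau t\chi>0\}}-\one_{\{f>0\}}\big)\,d\tau .
\]
Integration along $\theta$ gives $P_\theta z=P_\theta v$. The function $z$ is smooth. Its support lies in the interior of $\{\chi=1\}$ and in $\{|y_\theta|\le2w,\ |f|\le t/2\}$. This set has volume $O(wt)$, because $\partial_\theta y_\theta=0\ne\partial_\theta f$. By Lemma~\ref{lem:shear}(iii) and $w\le t$,
\begin{equation}\label{eq:z}
|z|\le C\frac{w^2}t,\qquad|\nabla z|\le C\frac wt,\qquad |Yz|\le C\frac{w^2}{t^2},
\end{equation}
where $Y$ is any fixed smooth vector field with $Yy_\theta=0$.

(i) For small $t$, the derivatives $\partial_i(f+\tau t\chi)$ have the sign of $\partial_if$. Hence so does $\partial_i(u+\varrho_0)$ on $V_\theta$. Near the support of $z$ we have $u+\varrho_0=u_0+b(f+t)/(2t)$. On that support, therefore, $u+\varrho_0\ge b/4$ and $|\partial_i(u+\varrho_0)|\ge c/t$ for every $i$. By \eqref{eq:z}, there is a constant $C_1$ such that
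\[
\tilde u:=u+\varrho_0-\frac z{C_1w}
\]
is nonnegative and its partial derivatives still have these signs on $V_\theta$. So $\TV(\tilde u)=\TV(u)$ by \eqref{eq:sign}. Put $\varrho=C_1w\varrho_0$. Then $u+\varrho-z=(1-C_1w)u+C_1w\tilde u$, and (i) follows by convexity.

(ii) The fields $Y_i=\partial_i-(\partial_iy_\theta/\partial_\omega y_\theta)\,\partial_\omega$ annihilate $y_\theta$ and span $\R^D$ together with $\omega$. Lemma~\ref{lem:avg} and \eqref{eq:z} give $\TV(Mz)\le C\,wt\cdot w^2/t^2=Cw^{7/3}$.

(iii) Use linear coordinates $(\bar x,s)$ with $\partial_s=\partial_\omega$. For small $|\sigma|$, the set $\{f+\sigma\chi=0\}\cap V_\theta$ is a smooth graph $s=\Gamma(\bar x,\sigma)$, and $\Gamma$ is independent of $\sigma$ for $\bar x$ outside a compact subset of its domain. If $\Psi$ is a primitive of the kernel of $M$, then
\[
M\big(\one_{\{f+\sigma\chi>0\}}-\one_{\{f>0\}}\big)=\pm\big[\Psi(s-\Gamma(\bar x,\sigma))-\Psi(s-\Gamma(\bar x,0))\big].
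\]
The right side is smooth in $(x,\sigma)$, is supported in a fixed compact set, and vanishes at $\sigma=0$. Expand it in $\sigma=\tau t$. The linear term integrates to zero over $\tau\in[-1,1]$, so $\|M\varrho_0\|_{C^1}\le Ct^2$. Hence $\TV(M\varrho)\le Cwt^2=Cw^{7/3}$.
\end{proof}

\subsection{Construction of the Ghost}\label{sec:ghost}
The two modifications do not yet preserve the projections. We correct them by averages, placed where $u$ is positive so that the constraint $u'\ge0$ is respected.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Omega_+$ be the open set on which $u$ is locally a positive constant. At an interface point $x$, orient finitely many nontangent vectors $\omega$ towards the side where $u$ is larger. For small $\delta>0$, the points
\begin{equation}\label{eq:inward}
x+\sum_{\omega\in S}s_\omega\omega,\qquad S\ne\emptyset,\quad s_\omega\in[\delta,2\delta],
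\end{equation}
where $S$ runs over the subsets of these vectors, form a compact subset of $\Omega_+$.

Apply this at $p$, and choose averages $M_\theta$ along $\theta\in\Theta'$ whose kernels are supported in the corresponding intervals $\pm[\delta,2\delta]$. Next apply it at each $q_\theta$ to choose averages $M^\theta_\omega$ along $\omega\in\Theta$. Here take $\delta$ so small that the displacements caused by the $M^\theta_\omega$ keep the set \eqref{eq:inward} belonging to $p$ inside $\Omega_+$. The points $p$ and $q_\theta$ are distinct. Choose disjoint small balls $V_\theta$ and then $V$, and let $v,z_\theta,\varrho_\theta$ be given by Lemmas~\ref{lem:shear} and~\ref{lem:absorb}. Define
\begin{equation}\label{eq:ghost}
g=\prod_{\theta\in\Theta'}(1-M_\theta)\,v
+\sum_{\theta\in\Theta'}\Big[\prod_{\omega\in\Theta\setminus\{\theta\}}(1-M^\theta_\omega)\,(M_\theta v-z_\theta)+\prod_{\omega\in\Theta}(1-M^\theta_\omega)\,\varrho_\theta\Big].
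\end{equation}
Each of these products has zero projection in every direction of $\Theta$. This follows from \eqref{eq:avg} if the direction occurs among the factors, and otherwise from $P_{e_1}v=0$ or $P_\theta(M_\theta v-z_\theta)=0$.

Expand \eqref{eq:ghost}. The terms $M_\theta v$ cancel, and we obtain
\[
g=g_0+R,\qquad g_0=v+\sum_{\theta\in\Theta'}(\varrho_\theta-z_\theta).
\]
Up to sign, each of the boundedly many terms of $R$ is one of the following:
\begin{itemize}
\item $v$, averaged along at least two different directions;
\item $z_\theta$, averaged along at least one direction other than $\theta$;
\item $\varrho_\theta$, averaged along at least one direction.
\end{itemize}
The two lemmas give $\TV(R)\le Cw^{7/3}$. By the choice of the kernels, $R$ is supported in a compact subset of $\Omega_+$ once the balls are small, and $R$ is bounded. Since the balls are disjoint, $u+g_0\ge0$ and $\TV(u+g_0)\le\TV(u)-cw^2$.

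Fix $w$ so small that $Cw^{7/3}<cw^2$. For small $\veps>0$, the function
\[
u+\veps g=(1-\veps)u+\veps(u+g_0)+\veps R
\]
is nonnegative, and its TV is at most $\TV(u)-\veps(cw^2-Cw^{7/3})<\TV(u)$. Thus $\veps g$ is a descent ghost.
\end{proof}

\subsection{Application to Convex Bodies}\label{sec:convex}
We record a formula for ellipsoids, that is, translates of $\{x^\top Qx\le r^2\}$ with $Q$ positive definite. If the normal at $p$ is $n$ and $n\cdot\theta\ne0$, then $p+\R\theta$ meets the boundary again at a point with normal
\begin{equation}\label{eq:exit}
n_\theta=n-2\,\frac{n\cdot\theta}{\theta^\top Q\theta}\,Q\theta .
\end{equation}
A vector $\omega\neq0$ is tangent there if and only if
\begin{equation}\label{eq:conj}
\theta^\top Q\,\omega^*=0,\qquad\text{where}\quad\omega^*:=(n\cdot\omega)\theta-2(n\cdot\theta)\omega\ne0 .
\end{equation}

\begin{corollary}\label{cor:convex}
An object $u_0+b\,\one_K$ with $b\ne0$ and $K\subset\Omega$ has a descent ghost in each of the following cases.
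\begin{enumerate}[(i)]
\item $\Theta$ is arbitrary, and $K$ is a translate of $TK_0$. Here $K_0$ is a given convex body with smooth boundary of positive curvature, and $T$ lies outside a null subset of $GL(D)$ depending on $K_0$ and $\Theta$.
\item $\Theta$ is any finite subset of $\Z^2$, and $K$ is a translate of
\[
\{\sqrt2\,x_1^2+2x_1x_2+\sqrt3\,x_2^2\le r^2\}.
\]
\item $\Theta=\{(\pm1,0,1),(0,\pm1,1)\}$, and $K$ is an axis-parallel ellipsoid whose semi-axes satisfy $a_3^2\notin\{a_1^2,a_2^2,3a_1^2,3a_2^2\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Fix $n\perp e_1$ that is orthogonal to no other vector of $\widehat\Theta$. Let $p\in\partial K$ have outer normal $n$, and let $q_\theta$ be the other end of the chord through $p$ in direction $\theta\in\Theta'$. Pull back by $S=T^{-1}$. Then $p$ corresponds to the point of $\partial K_0$ with normal $\nu=T^\top n$. By Fubini's theorem, it suffices to fix $\nu$ and to verify the hypotheses of Theorem~\ref{thm:main} for almost every $S$ in the affine space $\{S^\top\nu=n\}$. On this space, for linearly independent $\theta$ and $\omega$, the map $S\mapsto(S\theta,S\omega)$ is an affine surjection onto
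\[
\{x:\nu\cdot x=n\cdot\theta\}\times\{x:\nu\cdot x=n\cdot\omega\}.
\]

The normal $\nu'$ of $K_0$ at the point corresponding to $q_\theta$ depends only on $S\theta$. It is parallel to $\nu$ for just one value of $S\theta$. For all other values, $\nu'\cdot S\omega=0$ holds only on a null subset of the second factor. So almost surely no $\omega\in\widehat\Theta\setminus\{\theta\}$ is tangent at $q_\theta$. Neither is $\theta$, by strict convexity. Thus $q_\theta$ is oblique.

Positive curvature gives $\partial_1^2f(p)\ne0$. For $D=3$, let the span of two vectors of $\Theta'$ meet $n^\perp$ in $\R\omega$. The vector $\omega$ is tangent to $\{f=\partial_1f=0\}$ if and only if $\mathrm{II}(Se_1,S\omega)=0$, where $\mathrm{II}$ is the second fundamental form of $K_0$ on $\nu^\perp$. Since $\mathrm{II}$ is definite, this is impossible for $\omega\parallel e_1$ and a null event otherwise. So $p$ is a fold point.

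(ii) Take $n=e_2$. In \eqref{eq:conj}, both $\theta$ and $\omega^*$ are nonzero integer vectors. Since $\sqrt2,1,\sqrt3$ are rationally independent, $\theta^\top Q\omega^*=0$ would force
\[
\theta_1\omega_1^*=\theta_1\omega_2^*+\theta_2\omega_1^*=\theta_2\omega_2^*=0 .
\]
Then the product of the linear forms $\theta\cdot x$ and $\omega^*\cdot x$ would vanish identically, which is impossible.

(iii) Let $e_3$ play the role of $e_1$, and take $p$ on the equator, with normal $n=(n_1,n_2,0)$. The equator is horizontal, and no two vectors of $\Theta$ span the horizontal plane. So all but finitely many of its points are fold points. For $\theta=(\sigma,0,1)$ with $\sigma=\pm1$, formula \eqref{eq:exit} gives
\[
(a_1^2+a_3^2)\,n_\theta=\big((a_1^2-a_3^2)n_1,\ (a_1^2+a_3^2)n_2,\ -2\sigma a_1^2n_1\big).
\]
The inner product of this vector with $(-\sigma,0,1)$ is $-\sigma(3a_1^2-a_3^2)n_1$. By the assumption on the semi-axes, for each $\omega\in\widehat\Theta$ the product $n_\theta\cdot\omega$ is a nonzero linear form in $(n_1,n_2)$. The other two directions are symmetric. Hence all but finitely many $p$ satisfy the hypotheses of Theorem~\ref{thm:main}.
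\end{proof}

\begin{corollary}\label{cor:grid}
For every finite set of lattice directions and every $\veps>0$, there are an ellipsoid $K\subset\Omega$ and $\delta>0$ with the following property. For all large $d$, the image $I_d\one_K$ has gradient sparsity $k\le\veps m$, but every solution $U$ of \eqref{eq:LP} with $A=A_d$ and $b=A_dI_d\one_K$ satisfies $\|U-I_d\one_K\|\ge\delta$.
\end{corollary}
\begin{proof}
Take $K$ from Corollary~\ref{cor:convex}(i), and apply Proposition~\ref{prop:grid}(i). The gradient of $I_d\one_K$ is supported within $C_\Theta$ cells of $\partial K$. So $k\le C_\Theta\,\mathcal H^{D-1}(\partial K)\,m$ for large $d$. The hypotheses of Theorem~\ref{thm:main} are invariant under dilation, so $K$ may be taken as small as required.
\end{proof}

\section{Recovery of Ellipsoids}\label{sec:positive}
Recovery becomes possible when the rays join the points at which the axes are tangent. We combine a sign certificate, in the spirit of \cite{Poon,HW}, with a polynomial that vanishes on the boundary, in the spirit of additive sets \cite{FLRS}. After a translation, let
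\[
K=\{f\ge0\},\qquad f=1-x^\top Qx,\qquad l_i=(Qx)_i,\qquad F=\dive(f^2Qx).
\]

\begin{lemma}\label{lem:positive}
Let $u'\in BV(\R^D)$ have compact support. Assume that
\begin{enumerate}[(a)]
\item for each $i$ there is $\theta\ne0$ with $(Q\theta)_i=0$ such that $P_\theta u'=P_\theta\one_K$ in a neighbourhood of the hyperplane $\{l_i=0\}$;
\item $\int u'F=\int_KF$.
\end{enumerate}
Then $\TV(u')\ge\TV(\one_K)$, with equality only for $u'=\one_K$.
\end{lemma}
\begin{proof}
Let $\sigma_\veps$ be smooth, odd, nondecreasing and equal to $\sign$ outside $[-\veps,\veps]$. Then
\[
-\int\sigma_\veps(l_i)\,d(\partial_iu')=Q_{ii}\int\sigma_\veps'(l_i)\,u' .
\]
By (a), for small $\veps$ the right side is the same for $u'$ and $\one_K$. Letting $\veps\to0$, with $\sign0=0$, gives
\[
\|\partial_iu'\|\ \ge\ -\int\sign(l_i)\,d(\partial_iu')=\|\partial_i\one_K\| .
\]
If equality holds for all $i$, then $|\partial_iu'|=-\sign(l_i)\,\partial_iu'$. In particular, this measure does not charge $\{l_i=0\}$. By (b), and since $f=0$ on $\partial K$,
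\[
\sum_i\int f^2|l_i|\,d|\partial_iu'|=\int u'F=\int_KF=0 .
\]
So $\nabla u'$ is concentrated on $\partial K$, and $u'$ is a multiple of $\one_K$. By (a), the factor is $1$.
\end{proof}

Condition (b) follows from equality of projections whenever the quartic $F=f^2\operatorname{tr}Q-4f\,|Qx|^2$ is a sum of polynomials, each constant along one of the directions. This is so in three cases.
\begin{enumerate}[(F1)]
\item $D=2$, and there are five directions. Indeed, the $j$-th powers of five nonproportional linear forms span all binary forms of degree $j\le4$.
\item $D=2$, $Q$ is diagonal, and the directions are $e_1,e_2,(1,\pm1)$. Here $F$ is quadratic in $x_1^2,x_2^2$, and $12x_1^2x_2^2=(x_1+x_2)^4+(x_1-x_2)^4-2x_1^4-2x_2^4$.
\item $D=3$, $Q$ is diagonal, and the directions are $e_1,e_2,e_3$. Here every monomial of $F$ omits a variable.
\end{enumerate}

\begin{proposition}\label{prop:positive}
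Let $b>0$, and let $K\subset\Omega$ be an ellipse or ellipsoid. The object $b\,\one_K$ is recovered if
\begin{enumerate}[(i)]
\item $D=2$, $|\Theta|\ge5$, and $\Theta$ contains the axes and the directions of the two diameters $\{l_1=0\}$ and $\{l_2=0\}$; or
\item $D=2$, $K$ is axis-parallel, and $\Theta\supseteq\{e_1,e_2,(1,\pm1)\}$; or
\item $D=3$, $K$ is axis-parallel, and $\Theta\supseteq\{e_1,e_2,e_3\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
A feasible $u'$ is nonnegative and has the same axis projections as $b\,\one_K$. It therefore vanishes outside the bounding box of $K$, a compact subset of $\Omega$. Apply Lemma~\ref{lem:positive} to $u'/b$, using (F1), (F2) or (F3).
\end{proof}

\section{Phase Transitions}\label{sec:phase}
\subsection{Set-Up}
The following ensemble is modelled on the planar test images of \cite{DPSS}. Let $K_1,\dots,K_N$ be independent axis-parallel ellipses. The center $c_j$ of $K_j$ is uniform in $[3r,1-3r]^2$, its semi-axes $a_{j1},a_{j2}$ are uniform in $[r,2r]$, and all these variables are independent. With arbitrary fixed densities $b_j>0$, put
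\[
u=\sum_{j=1}^Nb_j\one_{K_j}.
\]
Let $\pi_\Theta$ be the probability that $u$ is recovered. Our bounds come from explicit events, so they hold for inner and outer probability alike.

\subsection{The Optimal Recovery Curve}
\begin{theorem}\label{thm:phase}
Let $r\to0$ and $N^2r\to\beta\in[0,\infty]$.
\begin{enumerate}[(i)]
\item For every finite $\Theta$, which may depend on $r$, the object $u$ has a descent ghost with probability at least $1-e^{-10\beta/3}-o(1)$. In particular,
\[
\limsup\pi_\Theta\le e^{-10\beta/3}.
\]
\item For every $\veps>0$ there is a finite set $\Theta\subset\Z^2$, depending only on $\veps$, such that
\[
\liminf\pi_\Theta\ge e^{-10(1+\veps)\beta/3}.
\]
\item If $\beta=0$, then $\pi_\Theta\to1$ for every $\Theta\supseteq\{e_1,e_2,(1,\pm1)\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $1\le\lambda<\frac32$, let $\lambda K_j$ denote the dilate of $K_j$ about its center. It is a compact subset of $\Omega$. Let $X_\lambda$ count the pairs $\{j,j'\}$ with
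\[
|c_{ji}-c_{j'i}|\le\lambda\max\{a_{ji},a_{j'i}\}\qquad\text{for }i=1\text{ or }i=2 .
\]
For these pairs, an axis-parallel line through the center of one ellipse meets the dilate of the other. Since $\E\max\{a_{ji},a_{j'i}\}=5r/3$, a given pair is counted with probability $\frac{20}3\lambda r+O(r^2)$. Thus $\E X_\lambda\to\frac{10}3\lambda\beta$.

We use the Chen--Stein bound \cite[Thm.~1]{AGG}. It states that for a sum $X$ of indicators, each independent of the family of those outside its neighbourhood, $|\Pr(X=0)-e^{-\E X}|$ is at most the sum of $\E I\,\E I'$ over neighbouring indicators plus the sum of $\E[II']$ over distinct neighbouring indicators. Take pairs with a common index as neighbours. Both sums are $O(N^3r^2)$. For finite $\beta$ we conclude that
\begin{equation}\label{eq:poisson}
\Pr(X_\lambda=0)\to e^{-10\lambda\beta/3}.
\end{equation}
By monotonicity in $N$, this also holds for $\beta=\infty$.

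(i) Suppose $X_1>0$. Up to a null event and an exchange of the axes, the vertical line through the top point $p$ of some $K_j$ crosses another boundary $\partial K_{j'}$. If $e_2\in\Theta$, let $q_{e_2}$ be the upper crossing point. Its normal has an atomless distribution, so almost surely no vector of $\widehat\Theta$ is tangent there.

Every other $\theta\in\Theta'$ has $\theta_1\theta_2\ne0$. Let $q_\theta$ be the second intersection of $p+\R\theta$ with $\partial K_j$. By \eqref{eq:conj}, tangency of $\omega\in\widehat\Theta$ at $q_\theta$ is a nontrivial linear relation between $a_{j1}^{-2}$ and $a_{j2}^{-2}$, which has probability zero.

Almost surely, none of these finitely many points lies on two boundaries. So $p$ is a fold point and the $q_\theta$ are oblique. Theorem~\ref{thm:main} and \eqref{eq:poisson} give (i).

(ii) We may assume $\beta<\infty$ and $\lambda:=1+\veps<\frac32$. Call $K_j+\R\theta$ a \emph{strip} of $K_j$. Choose $\Theta\subset\Z^2$ with at least six elements, containing the axes, and so dense that a point lying in all but at most one of the strips of $K_j$ belongs to $\lambda K_j$. This is possible uniformly in $r$, because the aspect ratios lie in $[\frac12,2]$.

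Let $C_0=C_0(\Theta)$ be large. Call $(j',\theta)$ a \emph{collision} of $j$ if $j'\ne j$ and $c_{j'}$ is within distance $C_0r$ of the line $c_j+\R\theta$. With probability tending to one, the following hold.
\begin{enumerate}[(E1)]
\item Each $j$ has at most one collision.
\item No five strips with distinct indices and distinct directions have a common point.
\end{enumerate}
Indeed, (E1) fails with probability $O(N^3r^2+N^2r^2)$. Two strips of different directions meet in a set of diameter $O(r)$, which an independent strip hits with probability $O(r)$. So (E2) fails with probability $O(N^5r^3)$.

Assume (E1), (E2) and $X_\lambda=0$, and let $u'$ be feasible for \eqref{eq:P}. Since $u'\ge0$, almost every $x$ with $u'(x)>0$ lies, for each $\theta\in\Theta$, in a strip $K_{j(\theta)}+\R\theta$. By (E2), some index $j$ occurs twice, and so $|x-c_j|\le C_\Theta r$. Every $\theta$ with $j(\theta)\ne j$ then gives a collision of $j$. By (E1) there is at most one such $\theta$, and hence $x\in\lambda K_j$.

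By (E1) again, the sets $\lambda K_j$ are disjoint, and in at least five directions the lines through $\lambda K_j$ miss all the other dilates. Thus $u'=\sum_ju_j'$, where $u_j'$ is supported in $\lambda K_j$ and $\TV(u')=\sum_j\TV(u_j')$. Moreover, $u_j'$ and $b_j\one_{K_j}$ have equal projections in five directions, so $u_j'/b_j$ satisfies condition (b) of Lemma~\ref{lem:positive} by (F1). Since $X_\lambda=0$, a neighbourhood of the two axis-parallel lines through $c_j$ misses all other dilates. This gives condition (a). The lemma yields $\TV(u')\ge\TV(u)$, with equality only for $u'=u$. Now use \eqref{eq:poisson}.

(iii) It suffices to consider the four directions. With probability $1-O(N^2r+N^4r^2)$ there is no collision, and no four strips with distinct indices and directions meet. As in (ii), a feasible $u'$ then splits into pieces supported in the bounding boxes of the $K_j$, and each piece has the four projections of $b_j\one_{K_j}$. Apply Lemma~\ref{lem:positive} and (F2).
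\end{proof}

\subsection{Discussion}
We add some comments on these results.
\begin{itemize}
\item The images $I_du$ of the ensemble have $k\asymp Nrd$, while $m\asymp d$ for fixed directions. So \eqref{eq:cosparse} predicts a transition at $N\asymp1/r$. Let $\Theta$ consist of lattice directions and contain the four in Theorem~\ref{thm:phase}(iii). By that theorem and Proposition~\ref{prop:grid}, the transition for convergence under grid refinement occurs at $N\asymp r^{-1/2}$. In this sense, the scale factor is of order $\sqrt r$. Its source is the lines through the extreme points of one ellipse that meet another.

\item The ray count and the nullity $(d-2)^2(d-4)$ in \cite[Table~2]{DPSS} identify the four spatial directions used there as those of Corollary~\ref{cor:convex}(iii), up to relabelling. They recover almost no axis-parallel ellipsoid, whereas the three coordinate projections recover all of them on a zero background. This may bear on the unexplained observation in \cite{DPSS} that four directions perform about as well as three.

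\item Larger difference stencils do not remove the obstruction. Consider $\sum_{e\in\mathcal E}c_e\|\partial_eu\|$, where $c_e>0$ and $\mathcal E$ is a finite spanning set of pairwise nonparallel vectors containing $e_1$. Identity \eqref{eq:sign} holds for each $\partial_e$. So Theorem~\ref{thm:main} holds with the same proof and $\widehat\Theta=\Theta\cup\mathcal E$. The isotropic TV is not covered.

\item We have not estimated the limiting error or the resolution at which it becomes visible. Our results therefore do not contradict the experiments of \cite{DPSS} on their grids. The randomly perturbed matrices used there are also outside our model.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
For the anisotropic total variation, counting rays cannot guarantee recovery of smooth bodies in the continuous model or from partial-volume digitizations. If every measured ray through a fold point crosses an oblique interface, the object is not a minimizer. This excludes generic smooth convex bodies, and it determines the optimal recovery curve for a natural ensemble of random ellipses.

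Two questions remain. The first is how fast the error for a generic ellipse can decay as directions are added. The second is when the staircase of a two-valued digitization carries enough additional information to restore exact recovery from exact ray sums.

\end{document}
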